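# The exact trade-off between maximum bias and Bahadur efficiency for Gaussian location in every dimension

Claude

*Autonomous unpublished manuscript*

Martin and Zamar (1993) found the location M-estimate with the least maximum bias under ε-contamination at a given Gaussian efficiency. They noted that the problem degenerates outside the class of M-estimates, and asked what happens in more complicated models. We solve it over all estimates of the mean of a $d$-variate normal distribution with identity covariance, measuring efficiency in Bahadur's sense, by the exponential rate of the error probabilities. Take any nondecreasing, lower semicontinuous bound on the maximum bias curve which is convex in $\varepsilon/(1-\varepsilon)$, finite near zero and not below the curve of the univariate median. Then there exists a continuous functional which respects the bound and has the best possible rate at every distance. This rate is explicit and does not depend on $d$. In particular, in every dimension the best efficiency compatible with the entire bias curve of the median is 0.936, against $2/\pi$ for the median itself. The optimal efficiency is given by Hampel's problem with the score truncated on one side only. For small contamination and small errors, on compact parameter sets, we prove corresponding results for a real parameter of a smooth model and for Gaussian regression with Gaussian carriers.

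## 1. Introduction

Let $N_\theta$ be the normal distribution on $\mathbb R^d$ with mean θ and identity covariance, and let

$$\mathcal F_\varepsilon(\theta)=\{(1-\varepsilon)N_\theta+\varepsilon H: H\text{ arbitrary}\}=\{Q:Q\ge(1-\varepsilon)N_\theta\}.$$

An *estimate* $T$ is any sequence of measurable functions $T_n$ of $n$ independent observations. Its maximum bias $B_T(\varepsilon)$ is the infimum of the numbers $b$ such that $Q^n(|T_n-\theta|>b)\to0$ for all θ and all $Q\in\mathcal F_\varepsilon(\theta)$. The two-point argument of Huber (1964) gives

$$B_T(\varepsilon)\ge b_0(\varepsilon)=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad 0\le\varepsilon<\tfrac12 .$$

For $d=1$ the median attains this bound, with efficiency $2/\pi$. Hampel (1968) minimized the Gaussian variance of an M-estimate under a bound on the gross-error sensitivity $B_T'(0)$. Martin and Zamar (1993) bounded $B_T(\varepsilon)$ itself and reached almost the same answer, Huber's ψ-function.

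Their last section leaves two questions. The first is what the trade-off becomes outside the class of M-estimates. An example of their referee, which switches to the mean when the mean is near the median, shows that asymptotic variance at the model cannot detect one. The second is whether Hampel's heuristic remains correct in more complicated models.

The referee's estimate resembles Hodges' superefficient one, and a classical remedy applies [Bahadur (1967), Sievers (1978), Kester (1985)]. Define the error exponent and the efficiency by

$$I_T(a)=\inf_\theta\,\liminf_{n\to\infty}-\frac1n\log N_\theta^n(|T_n-\theta|\ge a),\qquad \mathrm{EFF}(T)=\liminf_{a\downarrow0}\frac{2I_T(a)}{a^2}.$$

The mean has exponent $a^2/2$. For the M-estimates of Martin and Zamar with known scale, Cramér's theorem shows that EFF is the usual efficiency. Their dual problem now reads

$$\text{maximize } I_T(a)\text{ over all estimates with }B_T(\varepsilon)\le\beta(\varepsilon)\text{ for all }\varepsilon<\tfrac12. \tag{1.1}$$

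We make the following assumption on the bound.

**(A)** $\beta:[0,\frac12)\to[0,\infty]$ is nondecreasing, lower semicontinuous, and convex as a function of the odds $\omega=\varepsilon/(1-\varepsilon)$. It is finite for some $\varepsilon>0$, and $\beta\ge b_0$.

This covers a bound $B\ge b_0(\varepsilon_0)$ at a single $\varepsilon_0$, by taking $\beta=B$ on $[0,\varepsilon_0]$ and $\beta=\infty$ beyond. It also covers a bias deficiency of at most δ at every level, $\beta=(1+\delta)b_0$.

Our main result, Theorem 2, is that under (A) one functional solves (1.1) for all $a$ at once, and that its exponent is the same in every dimension. The optimal efficiency depends on β only through its slope at zero, as Hampel's heuristic predicts. It is not Hampel's value, however. For $\beta=b_0$ it is 0.936.

The functional comes from a selection theorem, and we give no algorithm for it. For $d=1$ and $\beta(0)=0$, a simple explicit estimate attains the optimal efficiency (Theorem 1). Section 4 treats a local version of the problem, for small ε and $a$, in smooth models with a real parameter of interest and in Gaussian regression.

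The earlier exact trade-offs known to us hold within a class, such as M-estimates [Martin and Zamar (1993), Fraiman, Yohai and Zamar (2001)] or minimum divergence estimates [Roy, Basu, Ghosh and Basu (2026)]. In several dimensions, He and Simpson (1993) showed that the sensitivity of locally linear estimates grows at least like $\sqrt d$. Projection and depth estimates have dimension-free bias bounds of the optimal order [Adrover and Yohai (2002), Chen, Gao and Ren (2018)]. Dalalyan and Minasyan (2022) combine a nearly optimal order with asymptotic efficiency.

Several ingredients below have precedents. Maronna and Yohai (2015) constrain the maximum likelihood estimate to stay near a robust one, and our construction has the same flavor. The least favorable densities are of the type found by Huber (1965). Scores truncated on one side appear in Rieder (2014), who observes that as influence functions they have infinite contamination bias. Lemma 4 adapts an argument of Linhart (1977); see also Böröczky and Hug (2020). The new step that removes the dimension is the combination of Lemmas 5 and 6.

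## 2. Maximum bias and the error exponent

**2.1. Least favorable distributions.** Write KL for Kullback–Leibler divergence, $\varphi_\theta$ for the density of $N_\theta$, and $Z$ for a standard normal variable. If $\mathrm{KL}(Q\|N_\theta)$ is finite for one θ, then $Q$ has finite second moments. Denoting its mean by $m$, we have for all θ

$$\mathrm{KL}(Q\|N_\theta)=J(Q)+\tfrac12|m-\theta|^2,\qquad J(Q)=\mathrm{KL}(Q\|N_m). \tag{2.1}$$

Otherwise put $J(Q)=\infty$.

**LEMMA 1.** *Let $d=1$ and let $Q\ge\sum_iw_iN_{\theta_i}$, a finite sum with $w_i\ge0$, $\sum w_i=\alpha\in(0,1]$ and $\sum w_i\theta_i=\alpha\theta$.*

*(a) For $\alpha<1$ and $\mu\ne\theta$, let $Q_\mu$ have density $q_\mu=\max(\alpha\varphi_\theta,\kappa\varphi_\mu)$, with κ chosen to give mass one. Then $\mathrm{KL}(Q\|N_\mu)\ge\mathrm{KL}(Q_\mu\|N_\mu)$.*

*(b) If $J(Q)<\infty$, some distribution $\tilde Q\ge\alpha N_\theta$ has the same mean as $Q$ and $J(\tilde Q)\le J(Q)$.*

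**PROOF.** We have $\log(q_\mu/\varphi_\mu)=\log\kappa+f$, where $f$ is the positive part of an affine function. Since $f$ is nonnegative and convex,

$$\mathrm{KL}(Q\|N_\mu)\ge\log\kappa+\int f\,dQ\ge\log\kappa+\alpha Ef(Z+\theta)=\mathrm{KL}(Q_\mu\|N_\mu).$$

For (b), take $\tilde Q=N_\theta$ if $Q$ has mean θ. This includes the case $\alpha=1$. Otherwise, $\int q_\mu'=0$ shows that $Q_\mu$ has mean $p\theta+(1-p)\mu$, where $p=Q_\mu(f>0)\le\alpha$. This mean is continuous in $\mu\neq\theta$, so it takes every value other than θ. Choose μ to match the mean of $Q$, and use (a) and (2.1). □

For $d=1$, $t\ge0$ and $0\le\varepsilon\le\frac12$, let

$$K_\varepsilon(t)=\min\{\mathrm{KL}(Q\|N_0):Q\in\mathcal F_\varepsilon(t)\}.$$

For $\varepsilon,t>0$, Lemma 1 shows that the minimum is attained by the density $\max\{(1-\varepsilon)\varphi_t,\kappa\varphi_0\}$. Define

$$I_\beta(a)=\min\Big\{\frac{a^2}2,\ \inf_{\varepsilon:\,\beta(\varepsilon)<\infty}K_\varepsilon\big(a+\beta(\varepsilon)\big)\Big\}. \tag{2.2}$$

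For $t>0$ we have $0<K_{1/2}(t)\le K_\varepsilon(t)\le(1-\varepsilon)t^2/2$, the last by taking $H=N_0$. Lemma 1 and the convexity of KL show that $K_\varepsilon$ is convex. As $K_\varepsilon(0)=0$, it is superadditive, and so $I_\beta(a+h)\ge I_\beta(a)+K_{1/2}(h)$.

Translating $Q$ and using (2.1) shows that $\sqrt{2K_\varepsilon}$ is 1-Lipschitz, and hence so is $\sqrt{2I_\beta}$. Thus $I_\beta$ is an increasing homeomorphism of $[0,\infty)$. Since β is finite for some $\varepsilon>0$,

$$\limsup_{a\to\infty}2I_\beta(a)/a^2<1. \tag{2.3}$$

**2.2. A bound for all estimates.**

**LEMMA 2.** *In any dimension, $B_T\le\beta$ implies $I_T\le I_\beta$.*

**PROOF.** The law of large numbers for $\log(dQ/dP)$ gives Bahadur's inequality: if $Q^n(E_n)\ge\frac12$ for infinitely many $n$, then

$$\liminf-n^{-1}\log P^n(E_n)\le\mathrm{KL}(Q\|P). \tag{2.4}$$

Let $u$ be a unit vector. One of the two events $|T_n\mp au|\ge a$ always occurs. So (2.4), with $Q=N_0$ and $P=N_{\pm au}$, gives $I_T(a)\le a^2/2$.

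Next let $t>a+\beta(\varepsilon)$. Let $Q$ be the product of the minimizer for $K_\varepsilon(t)$, placed along $u$, and a standard normal distribution on $u^\perp$. Then $Q\in\mathcal F_\varepsilon(tu)$, so $Q^n(|T_n|\ge a)\to1$ and $I_T(a)\le K_\varepsilon(t)$. Let $t\downarrow a+\beta(\varepsilon)$. □

**2.3. Relation with the gross-error sensitivity.** For $\sqrt{\pi/2}\le\gamma<\infty$, define $c$ and $e(\gamma)$ by

$$c+\frac{\varphi(c)}{\Phi(c)}=\gamma,\qquad e(\gamma)=\frac{\Phi(c)^2}{\mathrm{Var}\,(Z+c)_+}=\frac{\Phi(c)}{1+\gamma c-\gamma^2\Phi(c)}, \tag{2.5}$$

and put $e(\infty)=1$. Thus $e(\gamma)\le1$ is the efficiency of the influence function $(x+c)_+/\Phi(c)-\gamma$, which is bounded below by $-\gamma$ but is unbounded above.

**LEMMA 3.** *Under (A), let $\gamma=\lim_{\varepsilon\downarrow0}\beta(\varepsilon)/\varepsilon$. Then $2I_\beta(a)/a^2\to e(\gamma)$ as $a\downarrow0$.*

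**PROOF.** If $\beta(0)>0$, then $\gamma=\infty$. The infimum in (2.2) is at least $K_{1/2}(\beta(0))>0$, which proves the claim.

Suppose $\beta(0)=0$. By convexity γ is finite, $\beta(\varepsilon)\ge\gamma\omega$, and β is continuous near 0. Put

$$f(x)=(x+c)_+,\qquad g=Ef(Z)=\gamma\Phi(c),\qquad\sigma^2=\mathrm{Var}f(Z).$$

Integration by parts gives $Ef(Z)^2=\Phi(c)+cg$, so $\sigma^2=\Phi(c)\{1-\gamma(g-c)\}$. The function $r\mapsto Ef(Z+r)$ is convex with slope $\Phi(c)$ at zero. Therefore

$$(1-\varepsilon)Ef(Z+\gamma\omega)\ge(1-\varepsilon)\{g+\gamma\omega\Phi(c)\}=g. \tag{2.6}$$

It follows that $\int f\,dQ\ge g$ for every $Q\in\mathcal F_\varepsilon(\beta(\varepsilon))$. With $\lambda=a\Phi(c)/\sigma^2$, the variational inequality for KL bounds $\mathrm{KL}(Q\|N_{-a})$ from below by

$$\lambda g-\log Ee^{\lambda f(Z-a)}=\lambda a\Phi(c)-\tfrac12\lambda^2\sigma^2+O(|a|^3)=\tfrac12e(\gamma)a^2+O(|a|^3). \tag{2.7}$$

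This does not depend on ε, so it is also a lower bound for $I_\beta(a)$.

Conversely, let $\Lambda(t)=\log Ee^{tf(Z)}$ for small $t>0$. The density $\varphi_0e^{tf-\Lambda(t)}$ dominates $(1-\varepsilon_t)\varphi_t$, where

$$1-\varepsilon_t=\exp\{t^2/2+tc-\Lambda(t)\}.$$

Hence $K_{\varepsilon_t}(t)\le t\Lambda'(t)-\Lambda(t)\sim\sigma^2t^2/2$. Also $\varepsilon_t\sim(g-c)t$, so $a_t=t-\beta(\varepsilon_t)\sim t\sigma^2/\Phi(c)$. Thus $I_\beta(a_t)\le\{e(\gamma)+o(1)\}a_t^2/2$. By continuity, $a_t$ takes all small positive values. □

## 3. Efficiency constrained solution with scale known

**3.1. An explicit estimate on the line.** An M-estimate with a one-sided score can be carried arbitrarily far in one direction, but resists contamination in the other. We combine two of them with the sample median $M_n$. With $f$ and $g$ as above, define

$$\frac1n\sum f(X_i-L_n)=g,\qquad\frac1n\sum f(U_n-X_i)=g,\qquad T_n=\mathrm{med}(L_n,M_n,U_n). \tag{3.1}$$

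**THEOREM 1.** *For $d=1$ and $\sqrt{\pi/2}\le\gamma<\infty$, the estimate (3.1) satisfies $B_T(\varepsilon)\le\max\{b_0(\varepsilon),\gamma\omega\}$ and $\mathrm{EFF}(T)=e(\gamma)$. For $\gamma=\sqrt{\pi/2}$, its maximum bias equals that of the median at every $\varepsilon<\frac12$.*

**PROOF.** Let $Q\in\mathcal F_\varepsilon(0)$ and $t>\max\{b_0(\varepsilon),\gamma\omega\}$. By (2.6), $\int f(t\pm x)\,dQ(x)>g$. Almost surely, then, $L_n>-t$, $U_n<t$ and $|M_n|<t$ for large $n$. At least two of the three numbers exceed $-t$ and at least two are below $t$, so $|T_n|<t$. For $\gamma=\sqrt{\pi/2}$, convexity gives $b_0\ge\gamma\omega$.

Chernoff's bound and (2.7), used at $a$ and at $-a$, show that both tails of $L_n$ under $N_0$ have exponent at least $e(\gamma)a^2/2+O(a^3)$. By symmetry the same holds for $U_n$. Since $T_n$ lies between $L_n$ and $U_n$, we get $\mathrm{EFF}(T)\ge e(\gamma)$. Lemmas 2 and 3 give the reverse inequality. □

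**3.2. The geometry of the problem.** At each distribution $Q$, the requirements of (1.1) confine $T(Q)$ to a family of balls. On the line it is enough that these meet in pairs. In $\mathbb R^d$ we need three lemmas to show that they meet, and a fourth to choose a common point continuously.

**LEMMA 4.** *Let $\nu_1,\dots,\nu_l$ be distinct unit vectors whose convex hull contains 0. Let*

$$C_i=\{y:\langle\nu_i,y\rangle>\langle\nu_j,y\rangle\text{ for all }j\ne i\},\qquad p_i=N_0(C_i).$$

*Then $p_i>0$, $\sum p_i=1$ and, for $r\ge0$,*

$$N_{r\nu_i}(C_i)\ge2\Phi(r)p_i,\qquad\int_{C_i}\langle\nu_i,y\rangle\,dN_0(y)\ge\sqrt{2/\pi}\,p_i.$$

**PROOF.** The cells are disjoint nonempty open cones which cover the space up to a null set. Write $y=x\nu_i+y'$ with $y'\perp\nu_i$. Then $y\in C_i$ if and only if

$$x>h(y')=\max_{j\ne i}\frac{\langle\nu_j,y'\rangle}{1-\langle\nu_i,\nu_j\rangle}.$$

On $C_i$ we have $x=\max_j\langle\nu_j,y\rangle\ge0$, so $h\ge0$. By log-concavity, $\Phi(r-h)/\Phi(-h)$ increases with $h$, so it is at least $2\Phi(r)$. Integrating over $y'$ gives the first inequality. Differentiating it at $r=0$ gives the second. □

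Let $\mathcal U$ be a finite set of unit vectors whose convex hull misses 0. For nonempty $A\subset\mathcal U$, let $z_A$ be the point of the convex hull of $A$ nearest to 0. Then $\langle u,z_A\rangle\ge|z_A|^2$ for all $u\in A$.

Fix a convex representation $z_A=\sum_{u\in A}\pi_uu$. Equality must hold whenever $\pi_u>0$, and for those $u$ we can write

$$u=z_A+s\nu_u,\qquad s=(1-|z_A|^2)^{1/2}. \tag{3.2}$$

If $s>0$, the $\nu_u$ are distinct unit vectors in $z_A^\perp$ with $\sum\pi_u\nu_u=0$. Lemma 4 then provides cells $C_u\subset z_A^\perp$ with probabilities $p_u$. If $s=0$, there is only one such $u$, and we take $\nu_u=0$, $C_u=z_A^\perp$ and $p_u=1$.

**LEMMA 5.** *Every $w$ in the convex cone generated by $\mathcal U$ is a finite sum $w=\sum_j\lambda_jz_{A_j}$ with $\lambda_j>0$ and $\sum_j\lambda_j|z_{A_j}|^2\le|w|$.*

**PROOF.** For $w=0$ take the empty sum. Otherwise write $w=\sum a_uu$ with $a_u\ge0$, and let $A_1$ be the support of $(a_u)$. Subtract the largest multiple of the representation of $z_{A_1}$ that leaves all coefficients nonnegative. The support shrinks strictly.

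Repeating this until nothing is left gives $A_1\supset A_2\supset\cdots$ and $w=\sum\lambda_jz_{A_j}$. A vector $u$ in the last set belongs to all of them. Hence $\sum\lambda_j|z_{A_j}|^2\le\sum\lambda_j\langle u,z_{A_j}\rangle=\langle u,w\rangle\le|w|$. □

Fix $k\ge0$. Let $D(\varepsilon)$ be the supremum of the δ for which some univariate $Q\in\mathcal F_\varepsilon(\delta)$ has mean zero and $J(Q)\le k$. This is the largest shift of the mean that contamination can produce while keeping $J$ at most $k$. We have $0\le D(\varepsilon)\le K_{1/2}^{-1}(k)$.

**LEMMA 6.** *For $0\le s\le1$ and $\varepsilon<\frac12$, $D((1-s)\varepsilon)\le(1-s^2)^{1/2}D(\varepsilon)$.*

**PROOF.** Put $\varepsilon_1=(1-s)\varepsilon$ and $1-\varepsilon_2=1/(1+s\omega)$, so that $(1-\varepsilon_1)(1-\varepsilon_2)=1-\varepsilon$. It suffices to show that

$$D(\varepsilon_2)\ge sD(\varepsilon),\qquad D(\varepsilon)^2\ge D(\varepsilon_1)^2+D(\varepsilon_2)^2.$$

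Let $Q\in\mathcal F_\varepsilon(\delta)$ have mean zero and $J\le k$. The mixture $\{s(1+\omega)Q+(1-s)N_0\}/(1+s\omega)$ also has mean zero and $J\le k$, and it dominates $(1-\varepsilon_2)\{sN_\delta+(1-s)N_0\}$. Lemma 1(b) gives $D(\varepsilon_2)\ge s\delta$.

For the second inequality we use the entropy power inequality in the following form [Stam (1959), Lieb (1978)]. If $X_1,X_2$ are independent with finite variances and finite differential entropies $h$, and $\lambda_1^2+\lambda_2^2=1$, then

$$h(\lambda_1X_1+\lambda_2X_2)\ge\lambda_1^2h(X_1)+\lambda_2^2h(X_2).$$

Let $X_i$ have law in $\mathcal F_{\varepsilon_i}(\delta_i)$, mean zero and $J\le k$. For centered variables, $J=\frac12EX^2-h(X)+\frac12\log2\pi$. Hence $\lambda_1X_1+\lambda_2X_2$ has $J\le k$. Its law has mean zero and belongs to $\mathcal F_\varepsilon(\lambda_1\delta_1+\lambda_2\delta_2)$. Maximizing over $(\lambda_1,\lambda_2)$ gives $D(\varepsilon)^2\ge\delta_1^2+\delta_2^2$. □

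**LEMMA 7.** *To each distribution $Q$ on a Euclidean space attach a family $\mathcal B(Q)$ of closed balls in $\mathbb R^d$, possibly empty, with nonempty intersection $\Gamma(Q)$. Suppose that*

$$\limsup\,(|t-x_n|^2-r_n^2)\le0$$

*whenever $Q_n\to Q$ weakly, $t\in\Gamma(Q)$, and the ball with center $x_n$ and radius $r_n$ belongs to $\mathcal B(Q_n)$. Then some weakly continuous functional satisfies $T(Q)\in\Gamma(Q)$ for all $Q$.*

**PROOF.** Let $Q_n\to Q$ and $t\in\Gamma(Q)$. The supremum $\delta_n$ of $(|t-x|^2-r^2)_+$ over $\mathcal B(Q_n)$ tends to zero. Let $t_n$ be the point of $\Gamma(Q_n)$ nearest to $t$. For each ball in $\mathcal B(Q_n)$,

$$\big|\tfrac12(t+t_n)-x\big|^2\le r^2+\tfrac12\delta_n-\tfrac14|t-t_n|^2 .$$

If $|t-t_n|^2>2\delta_n$, the midpoint would be a nearer point of $\Gamma(Q_n)$. Thus $t_n\to t$, and Γ is lower semicontinuous. By Michael (1956), a lower semicontinuous map from a metrizable space to the nonempty closed convex subsets of $\mathbb R^d$ has a continuous selection. □

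**3.3. Solution of the dual problem.**

**THEOREM 2.** *Let $d\ge1$ and let β satisfy (A). There is a weakly continuous functional $T^*$, equivariant under translations and orthogonal maps, whose value at the empirical distribution is an estimate with*

$$B_{T^*}\le\beta,\qquad I_{T^*}(a)=I_\beta(a)\quad\text{for all }a>0 .$$

*No estimate with $B_T\le\beta$ has a larger exponent at any $a$. In particular, the greatest efficiency of such an estimate is $e(\gamma)$, where $\gamma=\lim_{\varepsilon\downarrow0}\beta(\varepsilon)/\varepsilon$.*

**PROOF.** By Lemmas 2 and 3, it remains to construct $T^*$ with $B_{T^*}\le\beta$ and $I_{T^*}\ge I_\beta$. Let $\mathcal B(Q)$ consist of two kinds of balls:

- *bias balls*, with center θ and radius $\beta(\varepsilon)<\infty$, whenever $Q\in\mathcal F_\varepsilon(\theta)$;
- *efficiency balls*, with center θ and radius $I_\beta^{-1}(\mathrm{KL}(Q\|N_\theta))$, whenever the divergence is finite.

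*Step 1: one ball lies inside all efficiency balls.* There are no efficiency balls unless $k=J(Q)$ is finite. In that case let $m$ be the mean of $Q$, define $D$ with this $k$, and put

$$\rho=\max\Big\{0,\ \sup_\varepsilon\,[D(\varepsilon)-\beta(\varepsilon)]\Big\}<\infty .$$

We claim that $I_\beta(x+\rho)\le k+x^2/2$ for $x\ge0$. This is clear if $\rho=0$. Otherwise take a centered univariate law in $\mathcal F_\varepsilon(\delta)$ with $J\le k$ and with $\rho'=\delta-\beta(\varepsilon)$ close to ρ. Translating it by $x$ gives

$$I_\beta(x+\rho')\le K_\varepsilon(x+\delta)\le k+x^2/2,$$

and the claim follows by continuity. Taking $x=|m-\theta|$ in (2.1), we see that the ball $G$ with center $m$ and radius ρ lies inside every efficiency ball.

*Step 2: reduction to a finite configuration.* We show that the bias balls, together with $G$ when it is defined, have a common point. If they do not, then by compactness finitely many of them have none.

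Increase the radii of these by the least common amount $\eta>0$ that produces a common point, and take that point as origin. Call an enlarged ball *active* if its boundary passes through 0. The origin lies in the convex hull of the active centers, since otherwise a small displacement would put it in the interior of every enlarged ball.

The active bias balls have centers $r_uu$, where $u$ ranges over a set $\mathcal U$ of unit vectors. Keeping one ball for each direction, we have

$$Q\ge(1-\varepsilon_u)N_{r_uu},\qquad r_u=\beta(\varepsilon_u)+\eta>b_0(\varepsilon_u).$$

If 0 were in the convex hull of $\mathcal U$, Lemma 4 would give

$$1\ge\sum_uQ(C_u)\ge\sum_u(1-\varepsilon_u)\,2\Phi(r_u)\,p_u>1 .$$

So it is not. Consequently $G$ is defined and active, $|m|=\rho+\eta$, and $-m$ lies in the cone generated by $\mathcal U$.

*Step 3: the key inequality.* We prove that

$$\langle m,z_A\rangle\ge-\rho|z_A|^2\quad\text{for every nonempty }A\subset\mathcal U. \tag{3.3}$$

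Write $z=z_A$ and $\hat z=z/|z|$, and use (3.2). Let $\omega_u$ be the odds of $\varepsilon_u$. Since Φ is concave on $[0,\infty)$ and $2\Phi(r_u)\ge1+\omega_u$, we have $2\Phi(sr_u)\ge1+s\omega_u$.

Split $\mathbb R^d$ according to the cell $C_u$ that contains the component orthogonal to $z$. On the part belonging to $u$, use $Q\ge(1-\varepsilon_u)N_{r_uu}$. By Lemma 4, the law $Q_z$ of $\langle\hat z,X\rangle$ under $Q$ satisfies

$$Q_z\ge\sum_uw_uN_{|z|r_u},\qquad w_u=p_u(1-\varepsilon_u)(1+s\omega_u).$$

Put $\bar\varepsilon=\sum p_u\varepsilon_u$, so that $\sum w_u=1-(1-s)\bar\varepsilon$. The weights $q_u=p_u(1-\varepsilon_u)/(1-\bar\varepsilon)$ sum to one, and $\sum q_u\omega_u$ is the odds of $\bar\varepsilon$. Both $\beta(\varepsilon_u)$ and $w_u/q_u$ are nondecreasing in $\omega_u$. Chebyshev's association inequality and the convexity in (A) therefore give

$$\bar r=\frac{\sum w_ur_u}{\sum w_u}\ge\sum q_u\beta(\varepsilon_u)\ge\beta(\bar\varepsilon).$$

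Now $Q_z$ has mean $\langle m,\hat z\rangle$, and $J(Q_z)\le k$ because projection does not increase divergence. Lemma 1(b), Lemma 6 and the definition of ρ yield

$$|z|\bar r-\langle m,\hat z\rangle\le D((1-s)\bar\varepsilon)\le|z|D(\bar\varepsilon)\le|z|\{\beta(\bar\varepsilon)+\rho\}.$$

This proves (3.3). Applying Lemma 5 to $w=-m$, we obtain

$$|m|^2=-\sum_j\lambda_j\langle m,z_{A_j}\rangle\le\rho\sum_j\lambda_j|z_{A_j}|^2\le\rho|m|.$$

This contradicts $|m|=\rho+\eta$. Hence $\Gamma(Q)$ is never empty.

*Step 4: continuity.* We verify the condition of Lemma 7, passing to subsequences as needed.

For bias balls with parameters $(\theta_n,\varepsilon_n)$, tightness of $(Q_n)$ bounds $\theta_n$, so let $(\theta_n,\varepsilon_n)\to(\theta,\varepsilon)$. If $\varepsilon=\frac12$, the radii tend to infinity. Otherwise $Q\in\mathcal F_\varepsilon(\theta)$, and $|t-\theta|\le\beta(\varepsilon)\le\liminf\beta(\varepsilon_n)$.

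For efficiency balls with bounded centers, use the joint lower semicontinuity of KL. Suppose instead that $|\theta_n|\to\infty$. Apply the inequality $\mathrm{KL}(Q\|P)\ge-Q(E)\log P(E)-\log2$ to large bounded sets $E$. By tightness, $\mathrm{KL}(Q_n\|N_{\theta_n})\ge(1-o(1))|\theta_n|^2/2$. By (2.3), these balls eventually contain $t$.

*Step 5: equivariance and conclusion.* Let $T$ be the continuous selection given by Lemma 7. Let $t_Q$ minimize

$$t\mapsto\int\{(1+|x-t|^2)^{1/2}-(1+|x|^2)^{1/2}\}\,dQ(x).$$

This function is strictly convex and coercive, and its integrand is bounded and continuous in $x$. So $t_Q$ is weakly continuous and equivariant. With $X\sim Q$ and Haar probability measure on the orthogonal group, put

$$T^*(Q)=t_Q+\int O^{-1}\,T\big(\text{law of }O(X-t_Q)\big)\,dO .$$

This functional is continuous and equivariant. It belongs to $\Gamma(Q)$ because Γ is equivariant and has closed convex values.

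The empirical distribution converges weakly almost surely, so the bias balls give $B_{T^*}\le\beta$. The set $\{Q:|T^*(Q)-\theta|\ge a\}$ is weakly closed, and the efficiency balls give $\mathrm{KL}(Q\|N_\theta)\ge I_\beta(a)$ on it. By Sanov's theorem [Dembo and Zeitouni (1998), Theorem 6.2.10], the probability that the empirical distribution lies in a closed set has exponent at least the infimum of KL over that set. Thus $I_{T^*}(a)\ge I_\beta(a)$. □

**3.4. Numerical results.** Table 1 evaluates (2.5) for $\beta=(1+\delta)b_0$, where $\gamma=(1+\delta)\sqrt{\pi/2}$. Hampel's bound is the efficiency of Huber's estimate with sensitivity γ. No univariate M-estimate of the class studied by Martin and Zamar that obeys β can exceed it.

TABLE 1. *Greatest efficiency at a given bias deficiency*

| δ | γ | $c$ | Hampel's bound, $d=1$ | All estimates, any $d$ |
|---|---|---|---|---|
| 0 | 1.253 | 0.945 | 0.637 | 0.936 |
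| 0.05 | 1.316 | 1.045 | 0.805 | 0.947 |
| 0.10 | 1.379 | 1.140 | 0.859 | 0.956 |
| 0.25 | 1.567 | 1.405 | 0.935 | 0.975 |
| 0.50 | 1.880 | 1.798 | 0.979 | 0.991 |

The gain of the estimate (3.1) also shows in its ordinary variance. Under $N_0$, $\sqrt n(L_n,M_n,U_n)$ converges in law to $(Z+R_1,Z+R_2,Z+R_3)$, with $(R_i)$ centered Gaussian and independent of $Z$. At $\delta=0$, $R_1$ and $R_3$ have variance 0.0683 and correlation $-0.453$. The limit law of $\sqrt nT_n$ therefore has second moment at most

$$1+E\max(R_1^2,R_3^2)\approx1+0.0683\Big\{1+\frac2\pi\sqrt{1-0.453^2}\Big\}<1.11 .$$

So this estimate has the bias curve of the median and a variance efficiency above 90%. Hampel's theorem does not apply to it, because it is not asymptotically linear.

## 4. Scale unknown, regression and other models

Let $P_\theta$, for θ in an open subset of $\mathbb R^p$, be distinct distributions on a Euclidean space, with positive densities $p_\theta$ relative to a common measure. We assume:

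**(B)** $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, and $p_{\theta+h}/p_\theta=1+\langle h,S\rangle+o(|h|)$ in $L^2(P_\theta)$, where the score $S=S_\theta$ has a nonsingular covariance matrix.

Let τ denote projection on the first $d$ coordinates. We estimate $\tau(\theta)$. Define $B_T(\varepsilon,\theta)$ and $I_T(a,\theta)$ as in Section 1, but at the single distribution $P_\theta$.

Fix a closed ball $\Theta_0$ of parameters with nonempty interior, and positive continuous functions γ and $v$ on it. Say that $T$ *meets* $(\gamma,v)$ if, for some $\eta>0$,

$$B_T(\varepsilon,\theta)\le\gamma(\theta)\varepsilon,\qquad I_T(a,\theta)\ge\frac{a^2}{2v(\theta)}\qquad(\theta\in\Theta_0,\ 0<\varepsilon,a\le\eta).$$

Below, $E$ and $\|\cdot\|$ refer to $L^2(P_\theta)$, and $Pf=\int f\,dP$.

**LEMMA 8.** *Assume (B). Consider any $\theta\in\Theta_0$ and any finite list of unit vectors $u_i\in\mathbb R^d$ with 0 in their convex hull, each marked "bias" or "efficiency". Suppose that there always are mean-zero $f_i\in L^2(P_\theta)$, not all zero, which sum to zero, are orthogonal to the last $p-d$ coordinates of $S$, and satisfy, whenever $f_i\ne0$,*

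$$E[f_i\langle u_i,\tau(S)\rangle]>\begin{cases}(-\inf f_i)/\gamma(\theta),&\text{for a bias mark},\\ \|f_i\|/\sqrt{v(\theta)},&\text{for an efficiency mark}.\end{cases} \tag{4.1}$$

*Then a weakly continuous functional meets $(\gamma,v)$.*

**PROOF.** Given η, let $\mathcal B(Q)$ consist of the following balls centered at $\tau(\theta)$, $\theta\in\Theta_0$. Bias balls have radius $\gamma(\theta)\varepsilon$, when $Q\ge(1-\varepsilon)P_\theta$ and $\varepsilon\le\eta$. Efficiency balls have radius $\{2v(\theta)\mathrm{KL}(Q\|P_\theta)\}^{1/2}$, when the divergence is at most η.

If these balls always intersect, Lemma 7 applies by compactness and lower semicontinuity. We then conclude as in Step 5 above, with exponent at least $\min\{\eta,a^2/(2v(\theta))\}$.

Suppose that along a sequence $\eta\to0$ there are distributions $Q$ for which they do not intersect. By Helly's theorem, at most $d+1$ of the balls already have no common point. Enlarge these as in Step 2. This gives a point $t$ and active balls, with parameters $\theta_i$ and original radii $R_i$, such that

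$$\tau(\theta_i)-t=r_iu_i,\qquad r_i>R_i,$$

and 0 lies in the convex hull of the unit vectors $u_i$.

The total variation distance from $Q$ to $P_{\theta_i}$ is $O(R_i)$, by Pinsker's inequality in the case of an efficiency ball. By (B) and compactness, $|\theta_i-\theta_j|=O(R_i+R_j)$. In particular $r_i\to0$. Let $\theta_*$ have $\tau(\theta_*)=t$, and take its other coordinates from the $\theta_i$ with smallest $R_i$. Then $|\theta_i-\theta_*|\le Cr_i$ for a fixed $C$.

Along a subsequence, the number and types of the active balls are constant, the $u_i$ converge, and $\theta_*$ and all $\theta_i$ tend to one θ. Take the $f_i$ belonging to the limiting list. Multiply them by $1\{\max_j|f_j|\le M\}$ and recenter. They still sum to zero. For large $M$, (4.1) holds with a margin exceeding $C$ times the length of their covariance with the nuisance scores.

For each nonzero $f_i$, (B) gives

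$$P_{\theta_i}f_i-P_{\theta_*}f_i=\langle\theta_i-\theta_*,E[f_iS]\rangle+o(r_i).$$

For a bias ball, $P_{\theta_i}f_i-Qf_i\le\varepsilon_i(P_{\theta_i}f_i-\inf f_i)$. For an efficiency ball, the variational inequality for KL gives

$$P_{\theta_i}f_i-Qf_i\le(\|f_i\|+o(1))\{2\mathrm{KL}(Q\|P_{\theta_i})\}^{1/2}.$$

In both cases (4.1) and $r_i>R_i$ imply that eventually $Qf_i>P_{\theta_*}f_i$. Summing over $i$ gives $0>0$. □

**4.1. A real parameter.** Let $d=1$. An *influence function* at θ is a $\psi\in L^2(P_\theta)$ with $E\psi=0$ and $E[\psi S]=(1,0,\dots,0)$. Hampel minimizes $E\psi^2$ subject to $|\psi|\le\gamma(\theta)$. Let $V_+(\theta)$ and $V_-(\theta)$ be the infima subject only to $\psi\le\gamma(\theta)$ and only to $\psi\ge-\gamma(\theta)$, respectively.

**THEOREM 3.** *Assume (B) and $d=1$. If an estimate meets $(\gamma,v)$, then $v\ge\max(V_+,V_-)$ in the interior of $\Theta_0$. Conversely, suppose that at each $\theta\in\Theta_0$ we have $v>\max(V_+,V_-)$ and some influence function $\psi_0$ has $\sup|\psi_0|<\gamma$. Then a weakly continuous functional meets $(\gamma,v)$.*

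**PROOF.** Fix an interior θ, a vector $h\in\mathbb R^p$ and a function $k\ge0$ in $L^2(P_\theta)$. Put

$$g=\langle h,S\rangle+k-Ek,\qquad Q_t=(1-tEk)P_{\theta+th}+t\,kP_\theta .$$

Then $dQ_t/dP_\theta=1+tg+o(t)$ in $L^2$. The function $(1+x)\log(1+x)-x$ lies between 0 and $x^2$ and is asymptotic to $x^2/2$ at zero. Hence $\mathrm{KL}(Q_t\|P_\theta)=t^2\{\|g\|^2+o(1)\}/2$.

For small $t$, the bias bound shows that $T_n-\theta_1\ge a$ with $Q_t$-probability tending to one whenever $a<t\{h_1-\gamma(\theta+th)Ek\}$. Using (2.4) and letting $t\downarrow0$, we get $h_1-\gamma Ek\le\sqrt v\|g\|$.

It follows that $F(y)=\inf_{h,k}\{\gamma Ek-h_1+\sqrt v\|y+g\|\}$ is a sublinear functional on $L^2(P_\theta)$ with $|F(y)|\le\sqrt v\|y\|$. By the Hahn–Banach theorem, some ψ with $\|\psi\|^2\le v$ has $E[\psi y]\le F(y)$ for all $y$. Taking $y=-g$ gives

$$E[\psi g]\ge h_1-\gamma Ek\qquad\text{for all }h,k.$$

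We may center ψ. The choice $k=0$ then shows that ψ is an influence function, and $h=0$ shows that $\psi\ge-\gamma$. Thus $v\ge V_-$. Reversing the sign of $\theta_1$ gives $v\ge V_+$.

For the converse, mix nearly optimal functions with a little of $\psi_0$. This gives influence functions with $\sup\psi_+<\gamma$, $\inf\psi_->-\gamma$ and $\|\psi_\pm\|^2<v$. Any list in Lemma 8 contains an entry $+1$ and an entry $-1$. Assign ψ to the first, $-\psi$ to the second and zero to the rest. Take $\psi=\psi_0$ if both have bias marks, $\psi=\psi_-$ if $-1$ has an efficiency mark, and $\psi=\psi_+$ otherwise. Then (4.1) holds. □

For the mean of $N(\mu,\sigma^2)$ with σ unknown, use bounds $\gamma\sigma$ and $v\sigma^2$ with $\gamma>\sqrt{\pi/2}$. The optimal $\psi_-+\gamma$ is now the positive part of a quadratic. Numerically, the supremum of the attainable $1/v$ tends to about 0.76 as $\gamma\downarrow\sqrt{\pi/2}$, compared with 0.936 for known scale. The nuisance scale thus has a first-order cost, whereas in Hampel's problem it has none.

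**4.2. Regression.** Let $y=\langle\theta,X\rangle+\xi$, with $X\sim N(0,I_d)$ and $\xi\sim N(0,1)$ independent, and allow arbitrary contamination of $(X,y)$. Condition (B) holds with $S=\xi X$. The two-point lower bound on the sensitivity is $\pi/2$ [He and Simpson (1993)]. Let $W$ be a product of two independent standard normal variables, and put

$$V(\gamma)=\min\{E\psi(W)^2:\ E\psi(W)=0,\ E[W\psi(W)]=1,\ \psi\ge-\gamma\}.$$

**THEOREM 4.** *In this model let $d\ge1$, and let $\gamma>\pi/2$ and $v$ be constants. If $v<V(\gamma)$, no estimate of θ meets $(\gamma,v)$. If $v>V(\gamma)$, a weakly continuous functional does.*

**PROOF.** For the first claim, apply Theorem 3 to the first coordinate and condition ψ on $S_1$. For the second, we first bound the decay of $V$ and then construct the functions required by Lemma 8.

For $c\ge0$ put $m_j=E(W+c)_-^j$ and

$$\ell=1/E[W(W+c)_+]=1/(1-m_2-cm_1),\qquad\gamma=\ell(c+m_1)\ge c .$$

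Every $\gamma\ge2/\pi$ arises in this way. The function

$$\psi_\gamma(W)=\ell(W+c)_+-\gamma=\ell W+(\ell c-\gamma)+\ell(W+c)_-$$

is feasible for $V(\gamma)$. Any ψ feasible for $V(\gamma')$ satisfies $E[\psi_\gamma\psi]\ge\ell(1-\gamma'm_1)$, with equality when $\gamma'=\gamma$ and $\psi=\psi_\gamma$. Since $E\psi^2\ge2E[\psi_\gamma\psi]-E\psi_\gamma^2$, it follows that $V(\gamma)=\ell(1-\gamma m_1)$ and that the convex function $V$ has subgradient $-2\ell m_1$ at γ.

The density of $W$ is $\pi^{-1}\int_0^\infty e^{-|x|\cosh t}dt$, which is $e^{-|x|}$ times a decreasing function of $|x|$. Because $\int_0^\infty(x^2-2x)e^{-x}dx=0$, this gives $m_2\le2m_1$. Hence

$$V(\gamma)-1=\ell\{m_2+(c-\gamma)m_1\}\le2\ell m_1,$$

and $e^\gamma\{V(\gamma)-1\}$ is nonincreasing.

Now return to the given γ, and choose $\gamma_1\in(\pi/2,\gamma)$ with $V(\gamma_1)<v$. Write $S=RY$, where $R=|\xi|$ and $Y\sim N_0$ are independent. Given a list as in Lemma 8, let $\mathcal U$ be its set of distinct vectors with bias marks. Unused entries receive $f_i=0$.

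If 0 lies in the convex hull of $\mathcal U$, take $f_u=1\{Y\in C_u\}-p_u$, assigning cell boundaries arbitrarily. Lemma 4 gives $E[f_u\langle u,S\rangle]\ge2p_u/\pi$, so (4.1) holds.

Otherwise there are weights $\mu_i\ge0$ on the efficiency entries, summing to one, such that $w=-\sum\mu_iu_i$ lies in the cone generated by $\mathcal U$. For nonempty $A\subset\mathcal U$, with $z=z_A$ and $s$ as in (3.2), put

$$\gamma_A=\gamma_1(1+s)/|z|,\qquad\psi_A=\psi_{\gamma_A}(\langle\hat z,S\rangle),\qquad f_{A,u}=(\psi_A+\gamma_A)1\{Y_\perp\in C_u\}-\gamma_Ap_u .$$

Here $Y_\perp$ is the component of $Y$ orthogonal to $z$, and $f_{A,u}=0$ for vectors $u$ that do not occur in (3.2).

The $f_{A,u}$ have mean zero, are at least $-\gamma_Ap_u$, and sum to $\psi_A$. By convexity, $E[\psi_A+\gamma_A\mid R]$ increases with $R$, so $E[(\psi_A+\gamma_A)R]\ge\gamma_A\sqrt{2/\pi}$. Lemma 4 and $|z|^2/(1+s)=1-s$ then give

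$$E[f_{A,u}\langle u,S\rangle]\ge p_u\{|z|+2s\gamma_A/\pi\}\ge\gamma_Ap_u/\gamma_1 . \tag{4.2}$$

The remainder $\psi_A-\langle\hat z,S\rangle$ is orthogonal to $S$ and has norm $\{V(\gamma_A)-1\}^{1/2}$. This is at most $|z|\{V(\gamma_1)-1\}^{1/2}$, because

$$e^{(\gamma_A-\gamma_1)/2}\ge\frac{1+s+|z|}{2|z|}\ge\frac1{|z|}.$$

Decompose $w$ by Lemma 5 and set $f_u=\sum_j\lambda_j|z_{A_j}|f_{A_j,u}$. By (4.2), each nonzero $f_u$ satisfies (4.1). The $f_u$ sum to $\langle w,S\rangle+\Delta$, where $\Delta\perp S$ and

$$\|\Delta\|\le\{V(\gamma_1)-1\}^{1/2}\sum_j\lambda_j|z_{A_j}|^2\le\{V(\gamma_1)-1\}^{1/2}.$$

Give the efficiency entries $f_i=\mu_i(\langle u_i,S\rangle-\Delta)$. Then all the functions sum to zero, $E[f_i\langle u_i,S\rangle]=\mu_i$, and $\|f_i\|^2\le\mu_i^2V(\gamma_1)$. Lemma 8 applies. □

Numerically $1/V(\pi/2)\approx0.89$. In this local sense, a sensitivity arbitrarily near the least possible is compatible with about 89% efficiency, for any number of carriers.

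## 5. Concluding remarks

Theorem 2 locates the cost hidden in the referee's example. Under a single constraint $B_T(\varepsilon_0)\le B$, the best exponent is $\min\{a^2/2,K_{\varepsilon_0}(a+B)\}$. Small errors can be made as rare, in exponent, as for the mean, even when $B=b_0(\varepsilon_0)$. Large errors cannot. A bound of finite slope on the whole curve makes the cost appear at all distances.

Asymptotic variance alone still detects no trade-off. Replace $T^*$ by the mean whenever the two differ by at most $\delta_n$, where $\delta_n\to0$ slowly enough. The result is asymptotically equivalent to the mean at the Gaussian model, while its bias curve and exponent are those of $T^*$.

Three problems are left open: a computable version of $T^*$, the multivariate problem with unknown covariance, and a global solution for regression to match the local one in Theorem 4.
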